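# A Threshold at the Schatten 4-Norm for Sound Probabilistic Verification of Neural Networks with Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound probabilistic verifier bounds, with certainty, the probability that a neural network produces a desirable output. Existing sound verifiers partition the input space and can need time exponential in its dimension. We determine which Schatten norm bounds on the weights remove this dependence, allowing a fixed output margin and a fixed additive error.

For independent inputs, suppose that the first two weight matrices of a ReLU network have bounded Schatten $p$-norm with $p<4$, and that the rest of the network has a bounded Lipschitz constant. We give a deterministic verifier whose runtime is a fixed polynomial in the input dimension, width and depth, times a factor exponential in a polynomial of the norm-to-margin ratio and the inverse error. The exponent 4 is sharp: for every $p>4$, the same problem is complete for promise-BPP. At $p=4$, the runtime remains polynomial at any depth if the product of the Schatten 4-norms of all layers is bounded. For Bayesian network inputs of bounded treewidth and bounded covariance, the threshold moves to $p=2$.

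## 1. Introduction

Many requirements on a neural network are statements about probabilities. A controller should rarely be unsafe, and a classifier should accept members of different groups at similar rates. Checking such requirements comes down to bounding
$$\mathbb P[f(x)\ge 0], \tag{1}$$
where $x$ is a random input and $f$ is the network composed with the specification. Sampling estimates (1) in any dimension, but the estimate may be wrong. *Sound* verifiers return bounds that always hold.

Boetius et al. (2025) give a sound branch and bound verifier, PV, and note that #P-hardness does not tell us which instances are solvable in practice. On their MiniACSIncome benchmark, the runtime of PV grows quickly with the number of inputs but hardly changes with the size of the network. They attribute the latter to large networks learning simple decision boundaries. This raises the question we study: is there a measure of simplicity, readable from the weights, that makes sound verification efficient regardless of both network size and input dimension?

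We answer this question for Schatten norms, the $\ell_p$-norms of the singular values. Let $W_1,W_2$ be the first two weight matrices and let $\Lambda$ bound the Lipschitz constant of the remaining layers. The verifier may leave undecided the inputs with $|f(x)|\le\gamma$, and each bound may lose a further probability $\varepsilon$. For $p,q\in[2,\infty]$, put
$$B_{p,q}=\frac{\Lambda\,\|W_1\|_p\,\|W_2\|_q}{\gamma},\qquad \alpha=\frac1p+\frac1q-\frac12 . \tag{2}$$
For independent inputs, the sign of $\alpha$ governs the problem. Our contributions are

- a sound verifier, SoftBounds, that runs in time $\exp(\mathrm{poly}(B_{p,q},1/\varepsilon))\cdot\mathrm{poly}(N)$ on instances of size $N$ when $\alpha>0$,
- a second sound verifier for $\alpha=0$, which takes polynomial time for fixed depth, error and norm-to-margin ratio, with the later layers measured by their spectral norms,
- a proof that for $\alpha<0$, sound verification in polynomial time is equivalent to $\mathrm{prP}=\mathrm{prBPP}$, even if $B_{p,q}\le1$, and
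- a corresponding threshold at $p=2$ for Bayesian networks of bounded treewidth and bounded covariance.

We also show that partitioning into convex cells needs exponentially many cells even when $B_{2,2}$ is constant. Better splitting heuristics therefore cannot give our upper bounds.

## 2. Related Work

| Approach | Guarantee | Main restriction |
|---|---|---|
| Sampling (Bastani et al., 2019) | probably sound | can be wrong |
| Cumulant propagation (Wu et al., 2026) | mean squared error | random weights |
| Convex cells (Boetius et al., 2025; Li et al., 2026) | sound | exponential in the input dimension |
| Generators for functions of halfspaces (Gopalan et al., 2010) | sound | exponential in the number of halfspaces |
| SoftBounds | sound | exponential in $\mathrm{poly}(B_{p,q},1/\varepsilon)$ |

Exact probabilistic verification is #P-hard (Marzari et al., 2023). Sound verifiers add up the probabilities of boxes (Albarghouthi et al., 2017; Boetius et al., 2025; Li et al., 2026) or polytopes (Tran et al., 2023; Kofnov et al., 2025) on which the specification is decided. Li et al. (2026) name the curse of dimensionality as a remaining weakness. We know of no earlier sound verifier with polynomial worst-case runtime for deep networks of unbounded width and input dimension, even under Frobenius norm bounds.

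Products of weight norms are standard in generalisation theory (Golowich et al., 2018). If $W_1$ has bounded Schatten $p$-norm with $p<2$, its small singular values can simply be deleted. For $p\ge2$, they can carry almost all of the variance of $W_1x$, so they must be averaged over instead.

The closest idea to our first algorithm is the subspace Poincaré inequality of Zahm et al. (2020). It approximates a function of Gaussian inputs by its conditional expectation given a few linear measurements. For a deep network, computing this conditional expectation is again the problem we want to solve. We apply the idea at the second layer, where conditional expectations can be computed neuron by neuron, and we extend it to discrete inputs.

Reweighting by Gaussian likelihoods comes from stochastic localisation (Eldan, 2013). We analyse the reweighted measures using the Bochner method (Boudou et al., 2006; Wang, 2026; Boban et al., 2026). Anari et al. (2024) and Guo et al. (2026) prove closely related results for Ising models. Our second algorithm uses the generator of Meka and Zuckerman (2013). We prove the versions of these tools that we need.

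## 3. Preliminaries and Problem Statement

**Notation.** The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, padded with zeros. Their $\ell_p$-norm is $\|W\|_p$, so $\|W\|_2$ is the Frobenius norm and $\|W\|=\|W\|_\infty$ is the spectral norm. Vectors carry the Euclidean norm. For a random vector $F$, we write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. The bit length of an instance is $N$.

**Neural Networks.** Let $\sigma$ be the ReLU function. We consider
$$f(x)=g(z(x)),\qquad z(x)=W_2\,h(x),\qquad h(x)=\sigma(W_1x+b). \tag{3}$$
The *tail* $g$ contains the remaining layers and the specification. It may have any architecture that can be evaluated in polynomial time. The instance includes a valid Lipschitz bound $\Lambda$ for $g$, such as the product of the remaining spectral norms.

**Input Distributions.** By *independent inputs* we mean $x=(x_1,\dots,x_n)$ with independent blocks $x_i$. Each block is a random vector with an explicitly listed finite support of diameter at most one. For example, a block can be a rescaled one-hot encoding. We write $\mu$ for the law of $x$. Section 4.2 covers continuous inputs and mixtures.

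**Definition 3.1 (Bounds with Margin).** Let $\gamma>0$ and $0<\varepsilon<1$. Numbers $\ell,u$ are *$(\gamma,\varepsilon)$-bounds* if
$$\mathbb P[f\ge\gamma]-\varepsilon\ \le\ \ell\ \le\ \mathbb P[f\ge0]\ \le\ u\ \le\ \mathbb P[f\ge-\gamma]+\varepsilon .$$

The inner inequalities express soundness and do not involve the margin. The outer ones express tightness: if $\mathbb P[|f|\le\gamma]\le\varepsilon$, then $u-\ell\le3\varepsilon$. This condition is a quantitative form of the assumption $\mathbb P[f=0]=0$ in the completeness theorem for PV. Without a margin, a norm bound would be vacuous, since scaling $f$ does not change (1).

## 4. Algorithm

PV prunes a branch once the *range* of $f$ on the branch excludes zero. SoftBounds instead makes the *variance* of $z$ small on a typical branch and evaluates the tail at the mean of $z$.

### 4.1 Soft Branches

Define
$$\kappa=\max\Big(1,\frac{\Lambda\|W_1\|\|W_2\|}{\gamma}\Big),\qquad R_k^2=\sum_{j\ge1}s_j(W_2)^2\,s_{k+j}(W_1)^2 .$$
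The quantity $R_k$ controls the variance of $z$ that remains after measuring $k$ input directions. Since $\sigma$ is positively homogeneous, we can rescale so that
$$\Lambda=\gamma=1,\qquad \|W_1\|\le1,\qquad\|W_2\|\le\kappa. \tag{4}$$
Below, $\varphi$ is the standard normal density and $c_0,c_1$ are small absolute constants.

**Algorithm 1 (SoftBounds).** The input is an instance satisfying (4).

1. *Initialisation.* Set $\delta=c_1\varepsilon$. Let $k\ge1$ be minimal with $R_k^2\le\delta$. Set $S=\kappa\sqrt{k/\delta}$ and $\tau^2=c_0/(1+S^2k)$.
2. *Measurements.* Let the rows of $U$ be the top $k$ right singular vectors of $W_1$, and let $U_i$ be the columns belonging to block $i$. Put $v_i(x_i)=SU_i(x_i-\mathbb Ex_i)$ and $Y(x)=\sum_iv_i(x_i)$.
3. *Hard splits.* For each block with $S\|U_i\|>\tau$, partition its values according to the grid cube of side $\tau/\sqrt k$ that contains $v_i(x_i)$. Let $\mathcal C$ be the product of these partitions.
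4. *Soft splits.* Set $\omega=\delta/k$, $M=4S\sqrt{k/\delta}$ and $\mathcal G=(\omega\mathbb Z\cap[-M,M])^k$. A *branch* is a pair $\beta=(C,y)\in\mathcal C\times\mathcal G$ with weight function
$$\lambda_\beta(x)=\mathbf 1_C(x)\prod_{r=1}^k\omega\,\varphi(y_r-Y_r(x)).$$
Let $J$ be the number of branches.
5. *Moments.* Compute approximations $\tilde w_\beta$ and $\tilde m_\beta$ of $w_\beta=\mathbb E\lambda_\beta$ and $m_\beta=\mathbb E[\lambda_\beta z]/w_\beta$, as described in Lemma A.6. Discard the branches with $\tilde w_\beta<\delta/J$.
6. *Bounds.* Summing over the remaining branches, return
$$\ell=\sum_{g(\tilde m_\beta)\ge1/2}\tilde w_\beta-\frac\varepsilon2,\qquad u=1-\sum_{g(\tilde m_\beta)<-1/2}\tilde w_\beta+\frac\varepsilon2 .$$

The weights $\lambda_\beta$ nearly sum to one, so $\mu$ is nearly a mixture of the branch distributions $\nu_\beta=\lambda_\beta\mu/w_\beta$. The blocks are dependent under $\nu_\beta$. The hard splits make this dependence weak enough for a Poincaré inequality to hold.

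### 4.2 Further Input Distributions

Bounds for a mixture of independent distributions are averages of the bounds for its components. This class is closed under conditioning on a block, so it covers the conditional probabilities in demographic parity.

A uniform coordinate on a unit interval can be replaced by a grid of $T$ points. A standard normal coordinate can be replaced by $2T^{-1/2}\sum_{j\le T}\xi_j$ with independent uniform $\xi_j\in\{\pm\frac12\}$. This multiplies the singular values of $W_1$ by at most two.

By the Berry–Esseen theorem in Wasserstein distance, some $T=\mathrm{poly}(N,\kappa/\varepsilon)$ yields an output $\tilde f$ that can be coupled with $f$ so that $\mathbb P[|f-\tilde f|>\gamma/4]\le\varepsilon/4$. Take the lower $(\gamma/2,\varepsilon/2)$-bound for $\tilde f-\gamma/4$ and the upper one for $\tilde f+\gamma/4$, and relax both by $\varepsilon/4$. These are $(\gamma,\varepsilon)$-bounds for $f$.

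## 5. Theoretical Analysis

All proofs are in the appendix. Throughout, $p,q\in[2,\infty]$ are fixed and $\alpha$ is as in (2).

**Theorem 5.1 (Soundness and Runtime).** *There is an absolute constant $c>0$ with the following property. For independent inputs and any $k\ge1$ with $\Lambda R_k\le c\gamma\sqrt\varepsilon$, SoftBounds computes $(\gamma,\varepsilon)$-bounds in deterministic time $\exp(\mathrm{poly}(k,\kappa,1/\varepsilon))\cdot\mathrm{poly}(N)$. It accesses the tail only by evaluating it.*

**Corollary 5.2 (Below the Threshold).** *For independent inputs and $\alpha>0$, the runtime of SoftBounds is $\exp(\mathrm{poly}(B_{p,q},1/\varepsilon))\cdot\mathrm{poly}(N)$.*

For $\alpha=0$, a bounded number of measurements no longer suffices. Our second algorithm instead propagates low-degree approximations through the layers. Write $z_1=W_1x+b_1$ and $z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1}$.

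**Theorem 5.3 (At the Threshold).** *Let $\alpha=0$, and fix $L\ge3$, $1\le r<\infty$, $B$ and $\varepsilon$. For independent inputs, $(\gamma,\varepsilon)$-bounds can be computed in deterministic polynomial time for all networks $f=g(z_L)$ with $\Lambda$-Lipschitz $g$ and*
$$\Lambda\,\|W_1\|_p\,\|W_2\|_q\,\|W_3\|\cdots\|W_{L-1}\|\,\|W_L\|_r\le B\gamma .$$

The last matrix of a scalar-valued network is a row, for which all Schatten norms agree. The theorem therefore covers every fixed depth under spectral norm bounds on the later layers. Unlike in Corollary 5.2, the degree of the polynomial depends on the fixed parameters.

For the converse, the *gap problem* asks to distinguish $\mathbb P[f\ge\gamma]\ge0.9$ from $\mathbb P[f\ge-\gamma]\le0.1$. Any $(\gamma,\frac14)$-bounds solve it. The classes prP and prBPP contain the promise problems solvable in deterministic and randomised polynomial time, respectively.

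**Theorem 5.4 (Beyond the Threshold).** *Let the input be uniform on $\{0,1\}^n$.*

*(a) If $\alpha<0$, the gap problem for ReLU networks with $B_{p,q}\le1$ is prBPP-complete, where the validity of $\Lambda$ is part of the promise. For this class, $(\gamma,\frac14)$-bounds are computable in deterministic polynomial time if and only if $\mathrm{prP}=\mathrm{prBPP}$.*

*(b) Let $\alpha<0$, and restrict this class to three weight matrices and $\Lambda=\|W_3\|$. If its gap problem is in prP, the acceptance probability of depth-two majority circuits can be approximated to any inverse-polynomial additive error in deterministic polynomial time.*

*(c) If $\alpha\le0$, a deterministic algorithm that accesses the tail only by evaluation needs $2^{\Omega(n)}$ evaluations to solve the gap problem with $B_{p,q}\le4$.*

The equality $\mathrm{prP}=\mathrm{prBPP}$ is widely conjectured, but proving it would show $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Impagliazzo et al., 2002). Part (a) thus says that beyond the threshold, the norm bound gives a sound verifier no help at all. Part (c) shows unconditionally that Corollary 5.2 has the best possible range of exponents among algorithms that only evaluate the tail.

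**Corollary 5.5 (The Exponent Four).** *Fix $B\ge1$ and $\varepsilon\le\frac14$. Consider independent inputs and scalar-valued ReLU networks with any number $L\ge3$ of weight matrices, such that $\prod_{l}\|W_l\|_p\le B\gamma$. For $p\le4$, $(\gamma,\varepsilon)$-bounds are computable in deterministic polynomial time. For $p>4$, such an algorithm would imply the derandomisation in Theorem 5.4(b).*

Dependence between the inputs changes the threshold. In the next theorem, the blocks are scalar nodes of a Bayesian network with explicit probability tables, and treewidth refers to the moral graph.

**Theorem 5.6 (Bayesian Networks).** *Let the input be given by a Bayesian network of bounded treewidth, with finite ranges of diameter at most one and $\operatorname{Cov}x\preceq I$.*

*(a) If $p=2$ and $q<\infty$, then $(\gamma,\varepsilon)$-bounds are computable in deterministic time $\exp(\mathrm{poly}(B_{2,q},1/\varepsilon))\cdot\mathrm{poly}(N)$.*

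*(b) If $p>2$, the gap problem for ReLU networks with $B_{p,q}\le1$ and a promised Lipschitz bound is prBPP-complete, even when the Bayesian network is a forest.*

Finally, these upper bounds are out of reach for verifiers based on convex cells.

**Proposition 5.7 (Convex Cells).** *For $x$ uniform on $[-\frac12,\frac12]^n$, there are networks with one hidden layer, $B_{2,2}=32$ and $\mathbb P[f\ge\gamma]\to1$, such that every convex subset of $\{f\ge0\}$ has probability at most $e^{-n/32}$. Proving $\mathbb P[f\ge0]\ge\frac12$ by adding up convex cells requires at least $\frac12e^{n/32}$ cells.*

## 6. Conclusion

Up to the Schatten exponent 4, norm bounds remove the curse of dimensionality from sound verification with independent inputs, a fixed margin and a fixed error. Beyond this exponent, they leave a derandomisation problem.

Our results are theoretical. The dependence on the norm-to-margin ratio is large, and we have not implemented the algorithms. Making this dependence polynomial would imply $\mathrm{prP}=\mathrm{prBPP}$ (Appendix C). Two boundary cases remain open: $\alpha=0$ with only a Lipschitz bound on an explicitly given tail, and $(p,q)=(2,\infty)$ for Bayesian networks.

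## Impact Statement

Our bounds are only as reliable as the input distribution and the Lipschitz bound supplied to the verifier. Their error is additive, so they are poorly suited to certifying very small failure probabilities.

## A. Analysis of SoftBounds

Constants in $O(\cdot)$ are absolute unless indicated by a subscript. We describe singular value decompositions and elementary functions in exact arithmetic. Polynomially many bits suffice: $W_1$ may be replaced by an exponentially close matrix with known decomposition, and all estimates below have slack.

### A.1 A Poincaré Inequality for Branches

Let $\nu$ have full support on a finite product space. Let $Q_iF=F-\mathbb E_\nu[F\mid x_j,\ j\ne i]$, which is an orthogonal projection in $L^2(\nu)$. Let $x^{(i)}$ result from resampling $x_i$ conditionally on the other blocks. The *energy* of $F$ is
$$\mathcal E_\nu(F)=\sum_i\|Q_iF\|_\nu^2=\tfrac12\sum_i\mathbb E\|F(x)-F(x^{(i)})\|^2 .$$
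For a product measure $\mu$, the Efron–Stein inequality states $\operatorname{Var}_\mu F\le\mathcal E_\mu(F)$.

**Lemma A.1.** *There is an absolute $c_0>0$ with the following property. Let $\mu$ be a finite product measure and let $v_i(x_i)\in\mathbb R^k$ have a range of diameter at most $\tau_i$, where $\max_i\tau_i^2\cdot(1+\sum_j\tau_j^2)\le c_0$. For every $y$, the measure $\nu\propto\exp(-\frac12\|y-\sum_iv_i(x_i)\|^2)\,\mu$ satisfies $\operatorname{Var}_\nu F\le2\mathcal E_\nu(F)$ for all real $F$.*

*Proof.* Put $\Gamma_i=\operatorname{Cov}_\nu(F,v_i\mid x_j,\ j\neq i)\in\mathbb R^k$. We first show that for $i\ne j$,
$$\langle Q_iF,Q_jF\rangle_\nu\ \ge\ \mathbb E_\nu\langle \Gamma_i,\Gamma_j\rangle-O(\tau_i^2\tau_j^2)\big(\|Q_iF\|_\nu^2+\|Q_jF\|_\nu^2\big). \tag{5}$$

It suffices to prove this conditionally on all other blocks. Let $\pi$ be the conditional law of $(\xi,\eta)=(x_i,x_j)$. Until (5) is proved, $\mathbb E$, the partial expectations $\mathbb E_\xi,\mathbb E_\eta$ and the $L^2$-norm $\|\cdot\|$ refer to the product of the marginals of $\pi$. Put $\bar v_i=v_i-\mathbb Ev_i$, $\bar v_j=v_j-\mathbb Ev_j$, $K=\langle\bar v_i,\bar v_j\rangle$ and $t=\tau_i\tau_j\le c_0$. Then $|K|\le t$ and $\mathbb E_\xi K=\mathbb E_\eta K=0$.

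The density of $\pi$ with respect to this product has the form $\rho=\rho_1(\xi)\rho_2(\eta)e^{-K}$, where we normalise $\mathbb E\rho_1=1$. Since $\mathbb E_\xi\rho=\mathbb E_\eta\rho=1$,
$$1/\rho_2=\mathbb E_\xi[\rho_1e^{-K}],\qquad 1/\rho_1=\mathbb E_\eta[\rho_2e^{-K}].$$
These equations first give $\rho_2,\rho_1=1+O(t)$. Then $1/\rho_2=1-\mathbb E_\xi[(\rho_1-1)K]+O(t^2)=1+O(t^2)$, and hence $\rho_1=1+O(t^2)$. Thus $\rho=1-K+O(t^2)$ pointwise.

Write $F=\mathbb EF+a(\xi)+b(\eta)+w(\xi,\eta)$ with $\mathbb Ea=\mathbb Eb=0$ and $\mathbb E_\xi w=\mathbb E_\eta w=0$. Put $A=\|a\|+\|b\|+\|w\|$, $C_a=\mathbb E[a\bar v_i]$ and $C_b=\mathbb E[b\bar v_j]$. Then
$$Q_iF=a+w-\mathbb E_\xi[(\rho-1)(a+w)]=a+w+\langle C_a,\bar v_j\rangle+e,\qquad \|e\|=O(t\|w\|+t^2A).$$
Since $\|\langle C_a,\bar v_j\rangle\|\le tA$, we obtain $\rho Q_iF=a+w+O(tA)$ in norm. Symmetrically, $\rho Q_jF=b+w+O(tA)$. For small $c_0$, this implies $A^2=O(\|Q_iF\|_\pi^2+\|Q_jF\|_\pi^2)$.

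Under $\pi$, the function $Q_jF$ is orthogonal to $a(\xi)$. Therefore
$$\begin{aligned}\langle Q_iF,Q_jF\rangle_\pi&=\mathbb E\big[(w+\langle C_a,\bar v_j\rangle+e)\,\rho Q_jF\big]\\&=\|w\|^2+\langle C_a,C_b\rangle+O(t\|w\|A+t^2A^2)\\&\ge\langle C_a,C_b\rangle-O(t^2A^2).\end{aligned}$$

Next, $\Gamma_i=\mathbb E_\xi[\bar v_i\,\rho Q_iF]$ depends only on $\eta$. It has norm $O(\tau_iA)$ and mean $C_a+O(\tau_itA)$. The symmetric statements hold for $\Gamma_j$. Using $\rho=1+O(t)$,
$$\mathbb E_\pi\langle \Gamma_i,\Gamma_j\rangle=\langle\mathbb E\Gamma_i,\mathbb E\Gamma_j\rangle+O(t^2A^2)=\langle C_a,C_b\rangle+O(t^2A^2).$$
This proves (5).

We have $\sum_{i\ne j}\langle \Gamma_i,\Gamma_j\rangle\ge-\sum_i\|\Gamma_i\|^2$ pointwise, and $\mathbb E_\nu\|\Gamma_i\|^2\le\tau_i^2\|Q_iF\|_\nu^2$ by Cauchy–Schwarz. With $\mathcal L=\sum_iQ_i$, summing (5) gives
$$\|\mathcal LF\|_\nu^2\ge(1-O(c_0))\sum_i\|Q_iF\|_\nu^2\ge\tfrac12\langle F,\mathcal LF\rangle_\nu .$$
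The operator $\mathcal L$ is positive semidefinite, so its non-zero eigenvalues are at least $\frac12$. Its kernel consists of the constants, which proves the lemma. ∎

### A.2 The Variance of the Second Layer

In this section, all blocks have diameter at most one. The first lemma is the usual convex Poincaré argument (Boucheron et al., 2013).

**Lemma A.2.** *If $\phi$ is convex, then $\mathcal E_\nu(\phi)\le\operatorname{Lip}(\phi)^2$. For all $a$, $W$ and $b$,*
$$\mathcal E_\nu\big(\langle a,\sigma(Wx+b)\rangle\big)\le2\|a\|^2\|W\|^2 .$$

*Proof.* By symmetry, $\|Q_i\phi\|_\nu^2=\mathbb E(\phi(x)-\phi(x^{(i)}))_+^2$. By convexity, $\phi(x)-\phi(x^{(i)})$ is at most the norm of the $i$-th block of a fixed subgradient at $x$. Summing over $i$ proves the first claim. For the second, split $a$ into its positive and negative parts $a_\pm$. Each gives a convex function with Lipschitz constant at most $\|a_\pm\|\|W\|$. Finally, $\mathcal E_\nu^{1/2}$ is a seminorm and $\|a_+\|+\|a_-\|\le\sqrt2\|a\|$. ∎

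In particular, independent inputs satisfy $\operatorname{Cov}_\mu x\preceq I$, and (4) gives $\|\operatorname{Cov}_\mu z\|\le2\kappa^2$.

The next lemma is the source of the exponent 4. Its proof uses the splitting idea of non-linear interpolation (Tartar, 1972). Let $W^{\rm top}$ consist of the first $k\ge0$ terms of the singular value decomposition of $W_1$.

**Lemma A.3.** *If $\operatorname{Var}_\nu\le2\mathcal E_\nu$, then $\operatorname{Var}_\nu z\le2\|W_2\|^2\operatorname{Var}_\nu(W^{\rm top}x)+24R_k^2$.*

*Proof.* Let $T$ map a vector $a$ to $\langle a,h-\mathbb E_\nu h\rangle\in L^2(\nu)$, so that $T^*T=\operatorname{Cov}_\nu h$. The expression $|T|_j=(\sum_{l\le j}s_l(T)^2)^{1/2}$ is a norm, bounded by both $\|T\|_2$ and $\sqrt j\|T\|$. Put $\chi^2=\operatorname{Var}_\nu(W^{\rm top}x)$ and $\theta_j^2=\sum_{l\le j}s_{k+l}(W_1)^2$.

Fix $j$. Write $W_1=W^{\rm top}+W^{\rm mid}+W^{\rm low}$, where $W^{\rm mid}$ consists of the terms $k+1,\dots,k+j$. Define
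$$h'=\sigma\big(W^{\rm low}x+(W^{\rm top}+W^{\rm mid})\mathbb E_\nu x+b\big)$$
and define $T'$ from $h'$ in the same way as $T$ from $h$.

Lemma A.2 gives $\|T'\|\le2\|W^{\rm low}\|\le2\theta_j/\sqrt j$. It also gives $\operatorname{Cov}_\nu x\preceq2I$. Since $\sigma$ is 1-Lipschitz,
$$\|T-T'\|_2\le\|h-h'\|_\nu\le\chi+\sqrt2\,\theta_j .$$
Hence $|T|_j^2\le(\chi+(2+\sqrt2)\theta_j)^2\le2\chi^2+24\theta_j^2$.

Von Neumann's trace inequality and summation by parts now yield
$$\operatorname{Var}_\nu z\le\sum_js_j(W_2)^2s_j(T)^2=\sum_j\big(s_j(W_2)^2-s_{j+1}(W_2)^2\big)|T|_j^2\le2\|W_2\|^2\chi^2+24R_k^2 .\qquad∎$$

### A.3 From Branches to Bounds

This section applies both to independent inputs and to Bayesian networks of bounded treewidth. We assume (4). We let $Y$ be any centred affine map to $\mathbb R^k$ with $\operatorname{Var}Y_r\le S^2$, where $S\ge1$, and we let $\mathcal C$ be any partition into product sets. The branches are defined as in step 4 of Algorithm 1.

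**Lemma A.4.** *Given $\zeta>0$, there is a function $\hat z$ with $\|\hat z-z\|\le\zeta$ pointwise that has the following property. For any given product $\chi(x)=\prod_i\chi_i(x_i)$, both $\mathbb E\chi$ and $\mathbb E[\chi\hat z]$ can be computed in time $\mathrm{poly}(N,\kappa/\zeta)$.*

*Proof.* Fix an input $x^0$ in the support and let $m$ be the width of the first layer. The pre-activation of a neuron is its value at $x^0$ plus $n$ terms in $[-1,1]$, one for each block. Round these terms to multiples of $\zeta/(\kappa n\sqrt m)$. This defines $\hat z$, and the error bound follows from (4).

Each rounded neuron is a function of an integer sum $\sum_ia_i(x_i)$ with polynomial range. The expectations of $\chi$ restricted to each value of this sum are the coefficients of the Laurent polynomial $\mathbb E\prod_i\chi_i(x_i)X^{a_i(x_i)}$ in $X$. For independent inputs, this is a product of $n$ explicit polynomials. For bounded treewidth, variable elimination computes it. Applying $W_2$ finishes the computation. ∎

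**Lemma A.5.** *Pointwise, $\sum_\beta\lambda_\beta\le e^\delta$ and $\sum_{\beta=(C,y)}\lambda_\beta\|y-Y\|^2=O(k)$. Moreover, $\mathbb E|\sum_\beta\lambda_\beta-1|=O(\delta)$.*

*Proof.* A Riemann sum of mesh $\omega$ differs from the integral by at most $\omega$ times the total variation of the integrand. Uniformly in $t$, this gives
$$\Big|\sum_{y\in\omega\mathbb Z}\omega\varphi(y-t)-1\Big|\le\omega,\qquad\sum_{y\in\omega\mathbb Z}\omega(y-t)^2\varphi(y-t)=O(1).$$
Taking products proves the pointwise claims.

If $|t|\le M/2$, the second estimate shows that the terms with $|y|>M$ contribute $O(M^{-2})$ to the first sum. Hence $\sum_\beta\lambda_\beta\ge1-O(\delta)$ whenever all $|Y_r|\le M/2$. By Chebyshev's inequality, this condition fails with probability at most $\delta/4$. ∎

**Lemma A.6.** *Suppose that $\|\operatorname{Cov}_\mu z\|\le4\kappa^2$ and*
$$\sum_\beta w_\beta\operatorname{Var}_{\nu_\beta}z=O(\delta). \tag{6}$$
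*For sufficiently small $c_1$, steps 5 and 6 return $(1,\varepsilon)$-bounds in time $(J\kappa Sk/\delta)^{O(k)}\,\mathrm{poly}(N)$.*

*Proof.* *Computing the moments.* Let $\zeta$ be a small constant multiple of $\delta^2/(\kappa J^2)$. For an even integer $D$, obtain $\lambda'_\beta$ from $\lambda_\beta$ by replacing each factor $e^{-t^2/2}$ with $\cos^D(t/\sqrt D)$. Both functions take values in $[0,1]$, and they differ by $O(D^{-1/2})$ for $|t|\le D^{1/8}$. By Chebyshev's inequality,
$$\|\lambda_\beta-\lambda_\beta'\|_\mu=O\big(k(M+S)D^{-1/8}\big).$$
This is at most $\zeta$ for some $D=\mathrm{poly}(kMS/\zeta)$. The covariance bound then gives
$$\big\|\mathbb E[(\lambda_\beta-\lambda'_\beta)(z-\mathbb Ez)]\big\|\le2\kappa\zeta,$$
with no dependence on the dimension of $z$.

Expanding the cosines writes $\lambda'_\beta$ as a combination of $(D+1)^k$ functions $\mathbf 1_Ce^{\mathrm i\langle\theta,Y\rangle}$, whose coefficients have total modulus at most one. Each of these functions is a product over the blocks. Lemma A.4 therefore computes $w_\beta$ and $n_\beta=\mathbb E[\lambda_\beta(z-\mathbb Ez)]$ to within $\zeta$ and $O(\kappa\zeta)$, respectively. It also computes $\mathbb Ez$ to within $\zeta$.

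A branch that is kept has $w_\beta\ge\delta/(2J)$. Since $\|n_\beta\|\le2\kappa$, we obtain $m_\beta=\mathbb Ez+n_\beta/w_\beta$ to within $O(\kappa\zeta J^2/\delta^2)\le\frac14$.

*Correctness.* Give the pair $(x,\beta)$ the mass $\mu(x)\lambda_\beta(x)$. By Lemma A.5, the $x$-marginal is within $O(\delta)$ of $\mu$ in total variation. Call a pair *good* if $\beta$ is kept and $\|z(x)-m_\beta\|\le\frac14$. The discarded branches have total mass at most $2\delta$. By (6) and Markov's inequality, the pairs that are not good have mass $O(\delta)$.

On a good pair, $|f(x)-g(\tilde m_\beta)|\le\frac12$. Consequently,
$$\mathbb P[f\ge1]-O(\delta)\le\sum_{g(\tilde m_\beta)\ge1/2}\tilde w_\beta\le\mathbb P[f\ge0]+O(\delta),$$
$$\mathbb P[f<-1]-O(\delta)\le\sum_{g(\tilde m_\beta)<-1/2}\tilde w_\beta\le\mathbb P[f<0]+O(\delta).$$
For small $c_1$, each error is at most $\varepsilon/2$. This gives all four inequalities of Definition 3.1. ∎

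### A.4 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Take $c=\sqrt{c_1}$ and rescale to (4). The $k$ chosen by the algorithm is at most the $k$ in the statement.

The range of $v_i$ has diameter at most $S\|U_i\|\le S$, and $\sum_iS^2\|U_i\|^2\le S^2k$. Step 3 therefore splits at most $S^2k/\tau^2$ blocks, each into at most $(S\sqrt k/\tau+2)^k$ parts. Together with the size of $\mathcal G$, this gives $J\le\exp(\mathrm{poly}(k,\kappa,1/\varepsilon))$.

Conditioned on $C\in\mathcal C$, the input has a product law, and the range of $v_i$ has diameter at most $\min(\tau,S\|U_i\|)$. By the choice of $\tau$, Lemma A.1 applies to every $\nu_\beta$. Moreover,
$$\operatorname{Var}_{\nu_\beta}(W^{\rm top}x)\le\operatorname{Var}_{\nu_\beta}(Ux)\le S^{-2}\,\mathbb E_{\nu_\beta}\|Y-y\|^2 .$$
Lemmas A.3 and A.5 give
$$\sum_\beta w_\beta\operatorname{Var}_{\nu_\beta}z=O(\kappa^2k/S^2+R_k^2)=O(\delta).$$
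Lemma A.6 completes the proof. ∎

*Proof of Corollary 5.2.* Let $1/r=1/2-1/q$, so that $1/p-1/r=\alpha>0$. We have $s_{k+1}(W_1)\le k^{-1/p}\|W_1\|_p$. By Hölder's inequality,
$$R_k\le\|W_2\|_q\,s_{k+1}(W_1)^{1-p/r}\|W_1\|_p^{p/r}\le k^{-\alpha}\|W_1\|_p\|W_2\|_q .$$
Apply Theorem 5.1 with $k=1+\lceil(B_{p,q}/(c\sqrt\varepsilon))^{1/\alpha}\rceil$ and $\kappa\le\max(1,B_{p,q})$. ∎

## B. Verification at the Threshold

Let $\mathcal H_d$ be the span of the functions that depend on at most $d$ blocks, and let $\Pi_d$ be the orthogonal projection onto $\mathcal H_d$ in $L^2(\mu)$. We apply $\Pi_d$ to vectors coordinatewise.

We use the orthogonal Efron–Stein decomposition $F=\sum_{A\subseteq[n]}F_A$. Here $F_A$ depends only on the blocks in $A$ and has mean zero in each of them. Since $\Pi_dF=\sum_{|A|\le d}F_A$ and $\mathcal E_\mu(F)=\sum_A|A|\|F_A\|_\mu^2$,
$$\|F-\Pi_dF\|_\mu^2\le\mathcal E_\mu(F)/d. \tag{7}$$

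### B.1 Low-Degree Approximation

**Lemma B.1.** *Let $\alpha=0$, $\|W_1\|_p\le1$ and $\|W_2\|_q\le B$. Then $\operatorname{Var}_\mu z\le24B^2$. Moreover, $\|z-\Pi_dz\|_\mu$ is at most $B/\sqrt d$ if $p=2$, and is $O_p(Bd^{-1/q})$ if $p>2$.*

*Proof.* The variance bound follows from Lemma A.3 with $k=0$ and Hölder's inequality. For $p=2$, use (7) and $\mathcal E_\mu(z)\le\|W_2\|^2\|W_1\|_2^2$.

Let $p>2$, and let $T$ map $a$ to $(I-\Pi_d)\langle a,h\rangle$. Put $\bar s_0=s_1(W_1)$ and $\bar s_t=(t^{-1}\sum_{l\le t}s_l(W_1)^2)^{1/2}$ for $t\ge1$. As in Lemma A.3, replace $x$ by its mean in the first $t$ singular terms of $W_1$. By Lemma A.2 and (7), this splits $T$ into two operators. One has spectral norm at most $\sqrt{2/d}\,s_{t+1}(W_1)$, and the other has Frobenius norm at most $\sqrt t\,\bar s_t$.

Hence $s_j(T)\le3\bar s_t/\sqrt d$ for $td<j\le(t+1)d$. Hardy's inequality with exponent $p/2>1$ bounds the $\ell_p$-norm of $(\bar s_t)$ by $O_p(1)$. Thus $\|T\|_p=O_p(d^{1/p-1/2})=O_p(d^{-1/q})$. Finally,
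$$\|z-\Pi_dz\|_\mu=\|TW_2^{\mathsf T}\|_2\le\|T\|_p\|W_2\|_q .\qquad∎$$

### B.2 A Deterministic Sample

Call $\psi:\mathbb R\to\mathbb R$ *smooth* if $\psi'$ is 1-Lipschitz. In the next two lemmas, the error is proportional to the variance. This will allow us to add up errors over arbitrarily many neurons.

**Lemma B.2.** *For every $\delta>0$, there is a $k$ with the following property. If $X_1,\dots,X_n$ are finitely supported, centred and $k$-wise independent, and $\psi$ is smooth, then $\mathbb E\psi(\sum_iX_i)$ is within $\delta\sum_i\mathbb EX_i^2$ of its value under full independence.*

*Proof.* By rescaling and subtracting an affine function, assume $\sum_i\mathbb EX_i^2=1$ and $\psi(0)=\psi'(0)=0$. Then $|\psi(a+b)-\psi(a)-\psi(b)|\le|ab|$.

For $T\ge1$, put $X_i''=X_i\mathbf 1_{|X_i|>T}$, $X_i'=X_i-X_i''$ and $Z=\sum_iX_i'$. We have $\sum_i\mathbb E|X_i''|\le1/T$. Since $X_i'X_i''=0$,
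$$\Big|\psi\Big(\sum_iX_i\Big)-\psi(Z)-\sum_i\psi(X_i'')\Big|\le\sum_i|Z-X_i'||X_i''|+\sum_{i<j}|X_i''X_j''| .$$
Under 3-wise independence, $\mathbb E[(Z-X_i')^2\mid X_i]\le2$, so the right side has expectation at most $2/T$. The terms $\mathbb E\psi(X_i'')$ depend only on the marginals. With $T=\max(1,8/\delta)$, it remains to match $\mathbb E\psi(Z)$ to within $\delta/2$.

Suppose that this fails along a sequence with $k\to\infty$. Under full independence, $\mathbb Ee^{\pm Z}\le\exp(1+e^T)$. Along a subsequence, the fully independent versions of $Z$ therefore converge, in law and in all moments, to a law that is determined by its moments. By the method of moments, the $k$-wise independent versions converge to the same law.

Along a further subsequence, the functions $\psi$ converge locally uniformly. Since $|\psi(t)|\le t^2/2$ and the fourth moments are bounded, both expectations have the same limit. This is a contradiction. ∎

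**Lemma B.3.** *Fix $d$ and $\delta>0$. Suppose that all block probabilities are multiples of $2^{-b}$, where $n\le2^b\le\mathrm{poly}(N)$. In polynomial time, we can list a distribution $\nu$ that agrees with $\mu$ on every $2d$ blocks and satisfies*
$$|\mathbb E_\nu\psi(P)-\mathbb E_\mu\psi(P)|\le\delta\operatorname{Var}_\mu P$$
*for all real $P\in\mathcal H_d$ and all smooth $\psi$.*

*Proof.* Assign the blocks to $K$ groups using a pairwise independent hash function, where $K$ is a power of two. Sample the groups independently. Within each group, use a $k$-wise independent distribution with the correct marginals, where $k\ge2d$. Random polynomials of degree below $k$ over $\mathbb F_{2^b}$ provide such distributions. For constant $K$ and $k$, the support of $\nu$ has polynomial size.

Fix the hash function and pass from $\mu$ to this distribution one group at a time. Each intermediate distribution agrees with $\mu$ on every $2d$ blocks, so it preserves $L^2$-norms on $\mathcal H_d$.

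For the current group $I$, write $P=P_0+P_1+P_2$. The three terms collect the components $P_A$ with $|A\cap I|=0$, $|A\cap I|=1$ and $|A\cap I|\ge2$. Smoothness gives
$$|\psi(P)-\psi(P_0+P_1)-\psi'(P_0)P_2|\le|P_1P_2|+\tfrac12P_2^2 .$$
Condition on the blocks outside $I$. Then $P_0$ is constant, $P_1$ is a sum of centred functions of single blocks, and $P_2$ has mean zero under both laws. By Lemma B.2 with error $\delta'$, changing this group changes $\mathbb E\psi(P)$ by at most
$$\delta'\|P_1\|_\mu^2+2\|P_1\|_\mu\|P_2\|_\mu+\|P_2\|_\mu^2 .$$

Summed over the groups, $\|P_1\|_\mu^2$ contributes at most $d\operatorname{Var}P$. On average over the hash function, $\|P_2\|_\mu^2$ contributes at most $(d^2/K)\operatorname{Var}P$. By Cauchy–Schwarz, the total error is at most $(\delta'd+2\sqrt{d^3/K}+d^2/K)\operatorname{Var}P$. Choose $\delta'$ small and $K$ large. ∎

Let $\Pi_d^\nu$ be the least-squares projection onto $\mathcal H_d$ in $L^2(\nu)$. It is well defined because the two norms agree on $\mathcal H_d$, and it can be computed by linear algebra. For real $P\in\mathcal H_d$ and $\delta\le1$, we claim
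$$\|\Pi_d^\nu\sigma(P)-\Pi_d\sigma(P)\|_\mu\le6\sqrt{\delta\operatorname{Var}P}. \tag{8}$$
This is clear for constant $P$. Otherwise, take $R\in\mathcal H_d$ of norm one, $\psi=\sigma^2/2$ and $s=\sqrt{\delta\operatorname{Var}P}$. Under either law, $\mathbb E[\sigma(P)R]$ is within $s/2$ of $\mathbb E[\psi(P+sR)-\psi(P)]/s$. Since $\operatorname{Var}(P+sR)\le4\operatorname{Var}P$, Lemma B.3 gives
$$|\mathbb E_\nu[\sigma(P)R]-\mathbb E_\mu[\sigma(P)R]|\le s+5\delta\operatorname{Var}(P)/s=6s .$$
Taking the supremum over $R$ proves (8). By summing squares, (8) also holds for vector-valued $P$.

### B.3 Proofs of Theorem 5.3 and Corollary 5.5

*Proof of Theorem 5.3.* Rescale so that $\Lambda=\gamma=1$, $\|W_2\|_q\le B$, and all other norms in the hypothesis are at most one. Choose $\eta>0$ with $2\eta+(4\eta)^{2/3}<\varepsilon/2$. Round the block probabilities as required by Lemma B.3, changing the input law by at most $\eta$ in total variation. Below, $\mu$ is the rounded law and all constants depend only on the fixed parameters.

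*The second layer.* By Lemmas B.1 and A.4, we can compute a vector $P_2$ with coordinates in $\mathcal H_{d_0}$ and $\|P_2-z_2\|_\mu\le\eta$, for a constant $d_0$. Indeed, projecting $\hat z$ only requires $\mathbb E[\chi\hat z]$ for indicators $\chi$ of assignments to at most $d_0$ blocks. We have $\operatorname{Var}P_2\le V:=(5B+1)^2$.

*The later layers.* For the analysis, define $y_2=P_2$ and $y_{l+1}=W_{l+1}\sigma(y_l)+b_{l+1}$. Distances, variances and energies do not increase under 1-Lipschitz maps. Hence
$$\|y_l-z_l\|_\mu\le\eta,\qquad\operatorname{Var}\sigma(y_l)\le\operatorname{Var}y_l\le V,\qquad\mathcal E_\mu(\sigma(y_l))\le d_0V .$$
For $d\ge d_0$, the algorithm computes
$$P_{l+1}=W_{l+1}\Pi_d^\nu\sigma(P_l)+b_{l+1}.$$
By (7) and (8), the errors $e_l=\|P_l-y_l\|_\mu$ satisfy $e_2=0$ and
$$e_{l+1}\le e_l+\sqrt{d_0V/d}+6\sqrt\delta\,(\sqrt V+e_l).$$
Thus $e_L\le\eta$ for a large constant $d$ and a small constant $\delta$.

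*The output.* Choose $k$ with $k^{-1/r}\sqrt V\le\eta$. Let $\Theta$ project onto the top $k$ left singular vectors of $W_L$, and put $P^*=\mathbb EP_L+\Theta(P_L-\mathbb EP_L)$. Since $s_{k+1}(W_L)\le k^{-1/r}$, we have $\|(I-\Theta)(y_L-\mathbb Ey_L)\|_\mu\le\eta$. Hence $\|P^*-P_L\|_\mu\le2\eta$ and $\|P^*-z_L\|_\mu\le4\eta$.

The vector $P^*-\mathbb EP^*$ lies in a space of dimension at most $k$. Its second moment is at most $V'=(\sqrt V+1)^2$ under both $\mu$ and $\nu$. By Lemma B.3 for $\cos$ and $\sin$, its two characteristic functions differ at $\theta$ by at most $2\delta V'\|\theta\|^2$.

The laws on $\mathbb R^k$ with second moment at most $V'$ form a weakly compact set, and a law is determined by its characteristic function. For small enough $\delta$, depending only on $k$, $V'$ and $\eta$, the two laws of $P^*$ are therefore within $\eta$ in Lévy–Prokhorov distance.

An $L^2$-distance of $4\eta$ gives a Lévy–Prokhorov distance of at most $(4\eta)^{2/3}$. Altogether, the law of $P^*$ under $\nu$ is within less than $\varepsilon/2$ of the original law of $z_L$. Since $g$ is 1-Lipschitz and $\varepsilon<1$,
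$$\ell=\nu[g(P^*)\ge\tfrac12]-\tfrac\varepsilon2,\qquad u=\nu[g(P^*)\ge-\tfrac12]+\tfrac\varepsilon2$$
are $(1,\varepsilon)$-bounds. We compute them by enumerating the support of $\nu$. ∎

*Proof of Corollary 5.5.* For $p\le4$, we have $\|W\|\le\|W\|_4\le\|W\|_p$. Apply Theorem 5.3 to the first three matrices with all three exponents equal to 4, and treat the remaining layers as the tail. For $p>4$, apply Theorem 5.4(b) with $q=p$. ∎

## C. Lower Bounds

*Proof of Theorem 5.4.* Take $\gamma=1$. Suppose that a function $F:\{0,1\}^s\to\{0,1\}$ is given as
$$F(\xi)=G(V_2\sigma(V_1\xi+c)),$$
where the dimensions, the entries of $V_1,V_2$ and the Lipschitz constant of $G$ are polynomially bounded. We reduce distinguishing $\mathbb EF\ge a+\Delta$ from $\mathbb EF\le a-\Delta$ to the gap problem. On $t$ independent inputs, define
$$f(\xi^1,\dots,\xi^t)=\frac2\Delta\Big(\frac1t\sum_{j=1}^tF(\xi^j)-a\Big).$$
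By Chebyshev's inequality, $t\ge10/\Delta^2$ yields the required gap. This network has $W_1=I_t\otimes V_1$, $W_2=I_t\otimes V_2$ and $\Lambda=2\operatorname{Lip}(G)/(\Delta\sqrt t)$. Hence
$$B_{p,q}=\frac{2\operatorname{Lip}(G)\,\|V_1\|_p\|V_2\|_q}{\Delta}\;t^{\alpha}.$$
For $\alpha<0$ and inverse-polynomial $\Delta$, a polynomially large $t$ gives $B_{p,q}\le1$.

(a) Distinguishing $\mathbb EF\ge\frac23$ from $\mathbb EF\le\frac13$ for a Boolean circuit $F$ is prBPP-complete. Take $V_1=V_2=I$ and $c=0$. We extend $F$ to real inputs by a standard construction; compare Daniely and Vardi (2021).

Replace negation by $1-a$ and conjunction by $\sigma(a+b-1)$, and feed the resulting network the values $\min(1,\sigma(2u_i-\frac12))$. Call its output $\tilde F(u)\in[0,1]$, and put
$$G(u)=\sigma\Big(\tilde F(u)-4\sum_i\min(|u_i|,|u_i-1|)\Big).$$
This is a ReLU network of polynomial size. It vanishes unless $u$ is within $\ell_1$-distance $\frac14$ of a vertex $\xi$, and in that case $\tilde F(u)=F(\xi)$. Thus
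$$G(u)=\max_{\xi\in\{0,1\}^s}\sigma\Big(F(\xi)-4\sum_i|u_i-\xi_i|\Big),$$
which is $4\sqrt s$-Lipschitz and extends $F$. This proves hardness.

Sampling places the gap problem in prBPP. If $\mathrm{prP}=\mathrm{prBPP}$, then (1) can be approximated deterministically to any constant additive error, which gives $(\gamma,\frac14)$-bounds.

(b) On Boolean inputs, a gate with integer weights and threshold satisfies
$$\mathbf 1[\langle w,\xi\rangle\ge\theta]=\sigma(\langle w,\xi\rangle-\theta+1)-\sigma(\langle w,\xi\rangle-\theta).$$
Use this identity for the bottom gates to define $V_1$ and $c$. Let $V_2$ compute two copies of the sum entering the top gate, and put $G(u)=\sigma(u_1-\theta+1)-\sigma(u_2-\theta)$. Then $f$ has three weight matrices and $\|W_3\|=2\sqrt2/(\Delta\sqrt t)$. Solving the gap problem for all multiples $a\in[0,1]$ of $\Delta$ determines $\mathbb EF$ to within $O(\Delta)$.

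(c) We use the fooling argument from numerical integration (Hinrichs et al., 2014). Take $W_1=I$, $b=0$, $W_2=I/\sqrt n$ and $\Lambda=4$, so that $B_{p,q}=4n^\alpha\le4$. Answer every evaluation with zero. Let $Z$ be the set of queried points, which we may assume is non-empty. Both tails $g_\pm=\pm4\operatorname{dist}(\cdot,Z)$ are consistent with these answers.

Two inputs whose images $x/\sqrt n$ lie in a common ball of radius $\frac14$ have Hamming distance at most $n/4$. By Hoeffding's inequality, each such ball has probability at most $e^{-n/8}$. If $|Z|\le e^{n/8}/10$, then $g_+(z)>1$ and $g_-(z)<-1$ with probability at least $0.9$. The algorithm is wrong on one of the two instances. ∎

In part (a), a constant $t$ already gives the gap, with $B_{p,q}=\mathrm{poly}(N)$ for all $p$ and $q$. A sound verifier with runtime $\mathrm{poly}(B_{p,q},N)$ would therefore imply $\mathrm{prP}=\mathrm{prBPP}$.

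*Proof of Proposition 5.7.* Take $f(x)=\frac1n\sum_i|x_i|-\frac18$ and $\gamma=\frac1{16}$. The matrix $W_1$ stacks $I/\sqrt n$ on $-I/\sqrt n$, all entries of the row $W_2$ equal $1/\sqrt n$, and $\Lambda=1$. Hence $B_{2,2}=32$. Since $\mathbb Ef=\frac18$, the law of large numbers gives $\mathbb P[f\ge\gamma]\to1$.

The function $f$ is negative on the open ball of radius $\sqrt n/8$ around the origin. A convex set avoiding this ball lies in a halfspace $\langle\theta,x\rangle\ge\sqrt n/8$ with $\|\theta\|=1$. By Hoeffding's inequality, this halfspace has probability at most $e^{-n/32}$. ∎

## D. Bayesian Networks

*Proof of Theorem 5.6(a).* Rescale so that $\Lambda=\gamma=1$, $\|W_1\|_2\le1$ and $\|W_2\|_q\le B$, where $B=\max(1,B_{2,q})$. Then (4) holds with $\kappa=B$. Let $a_j$ be the rows of $W_1$. The covariance assumption gives $\operatorname{Var}h_j\le\|a_j\|^2$. Thus $\operatorname{Var}h\le1$ and $\|\operatorname{Cov}z\|\le B^2$. We choose measurements satisfying (6) by Maurey's sparsification argument (Pisier, 1981).

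Let $\delta=c_1\varepsilon$, and let $A$ be the best approximation of $W_2$ of rank at most $r=\lceil(B^2/\delta)^{q/2}\rceil$. Then $\|W_2-A\|\le\sqrt\delta$, so $z-\mathbb Ez$ is within $\sqrt\delta$ of $A(h-\mathbb Eh)$ in $L^2(\mu)$. Write $A_j$ for the columns of $A$ and put
$$\Gamma=\sum_j\|A_j\|\|a_j\|\le\|A\|_2\|W_1\|_2\le B\sqrt r .$$
If $\Gamma=0$, then $\operatorname{Var}z\le\delta$ and $Y=0$ satisfies (6). Otherwise, put $\pi_j=\|A_j\|\|a_j\|/\Gamma$. For $\pi_j>0$, put $Z_j=A_j(h_j-\mathbb Eh_j)/\pi_j$. Then $A(h-\mathbb Eh)=\sum_j\pi_jZ_j$ and $\|Z_j\|_\mu\le\Gamma$.

Draw $k=\lceil B^2r/\delta\rceil$ independent indices $j_1,\dots,j_k$ from $\pi$. The average of the $Z_{j_t}$ has expected squared $L^2$-distance at most $\Gamma^2/k\le\delta$ from $A(h-\mathbb Eh)$.

We find such indices deterministically. The squared distance is a combination of the inner products $\langle Z_j,Z_{j'}\rangle_\mu$, with coefficients of total modulus at most four. The proof of Lemma A.4, applied to the normalised neurons $h_j/\|a_j\|$ with two formal variables, computes these inner products to within $\delta$. The method of conditional expectations then finds indices with squared distance $O(\delta)$.

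Put $Y_t=S\langle a_{j_t},x-\mathbb Ex\rangle/\|a_{j_t}\|$ with $S=\sqrt k$, and use no hard splits. Each $Z_{j_t}$ is a $(\Gamma/S)$-Lipschitz function of $Y_t$. Thus $\mathbb E\|z-\Phi(Y)\|^2=O(\delta)$ for a map $\Phi$ with $\operatorname{Lip}(\Phi)^2\le\Gamma^2/(S^2k)\le\delta/k$. By Lemma A.5,
$$\sum_\beta w_\beta\operatorname{Var}_{\nu_\beta}z\le\sum_\beta\mathbb E\big[\lambda_\beta\|z-\Phi(y)\|^2\big]\le2e^\delta\,\mathbb E\|z-\Phi(Y)\|^2+\frac{2\delta}k\,O(k)=O(\delta).$$
Lemma A.6 gives the bounds and the runtime. ∎

*Proof of Theorem 5.6(b).* Take the instance from Theorem 5.4(a) with a constant number of copies. It has the form $g(\xi)$, where $\xi$ is uniform on $\{0,1\}^s$ and $\Lambda$ is polynomially bounded.

Give each node $\xi_i$ the children $x_{ij}=\xi_i\epsilon_{ij}/2$ for $j\le M$, where the $\epsilon_{ij}$ are independent uniform signs. This Bayesian network is a forest. Its variables are pairwise uncorrelated and have variance at most $\frac14$.

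Let the first layer compute $\sigma(x_{ij})$ and $\sigma(-x_{ij})$, giving weight zero to the roots. Let $W_2$ compute $\frac2M\sum_j|x_{ij}|=\xi_i$. The law of the output is unchanged, and
$$B_{p,q}=\Lambda\cdot\sqrt2\,(sM)^{1/p}\cdot s^{1/q}\sqrt{8/M}\le4\Lambda s\,M^{1/p-1/2}.$$
For $p>2$, a polynomially large $M$ makes this at most one. Sampling again gives membership in prBPP. ∎
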